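# Global stability of decentralized PI control in district heating networks of arbitrary topology: an exact integral-time rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a district heating network, each valve controller disturbs the others through the shared pipes. The existing global stability theorem for anti-windup PI temperature control relies on two monotonicity properties of the flow rates, known for single-pump trees, and its heating application takes heat to be proportional to flow. This paper removes these restrictions. We consider static hydraulics with monotone components and no reverse flow through consumers, first-order buildings, and constant loads. We prove global asymptotic stability on every graph, with any number of pumps, monotone nonlinear heat exchangers and saturating actuators. Each controller only needs an integral time at least as long as its building's time constant, and a local bound on its anti-windup gain. The integral-time condition is exact in this model class: for every shorter integral time, some network with five consumers oscillates forever. We then give an adaptive coordinator that broadcasts one number. Given one temperature level that the network can sustain, it shares a heat shortage equally among the valves above their minimum opening, and the result is max-min optimal when the two monotonicity properties hold. Finally, we disprove the conjectured global convergence of an earlier fixed-gain coordinator.

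## I. INTRODUCTION

A district heating network connects many buildings to one system of pipes. Each building adjusts its valve by feedback, and every adjustment changes the pressure available to the others. A basic question is whether these independently tuned loops settle, particularly in cold weather when some valves saturate.

Much is known about the hydraulic layer alone. Pressure regulation in pump-actuated networks is treated in [4]. The passivity framework of [5] regulates pressures and flows to feasible set-points in meshed networks with several sources, using valve controllers that act on a specially constructed output. Temperature control with flow rates as inputs is studied in [6].

The closest result on valves driven directly by temperature is due to Agner and Rantzer [2]. They prove global stability of decentralized anti-windup PI control under two hypotheses on the interconnection. In terms of consumer flow rates, and in non-strict form, these are:

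- **(P1)** Opening valves does not decrease the total flow to the consumers.
- **(P2)** Opening valves does not increase the flow through a valve that is kept fixed.

Hällström, Agner and Pates [1] establish strict versions of both for single-pump trees, and name meshed and pump-actuated networks as open directions. This route to stability has limits. Property (P2) fails in a standard three-consumer layout. Also, [2] needs its hypotheses for heat rather than flow, and a saturating heat exchanger violates them on a two-consumer tree. Section IV gives both examples.

The present paper shows that stability needs neither property. We assume static hydraulics with monotone components, no reverse flow through consumers, first-order buildings and constant loads. In this model, local tuning conditions give global stability on every graph, with valves or booster pumps as actuators (Theorem 2). These are the tuning conditions of [2], with equality allowed. The condition on the integral time cannot be relaxed for any choice of gains (Theorem 3).

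We also consider fairness under overload. A rank-one coordinator was conjectured in [3] to converge globally to the fair equilibrium, and [2] proves convergence when the load can be met. We show that this coordinator can be unstable. We give an adaptive alternative that, given one sustainable temperature level, approaches an equal-deficit equilibrium on every graph and the max-min optimum under (P1) and (P2) (Theorem 4).

The stability proof uses the classical content function of a resistive network [7], [8]. We combine it with a storage function for each consumer, built from the set on which that consumer's actuator stands still. The construction is motivated by Loewner's theorem on curves of non-negative circulation [9]. It is related to counterclockwise dynamics [10] and to Lyapunov functions for tridiagonal systems [11]. The coordinator combines the most-open-valve reset of building practice with adaptive low-gain integral control in the spirit of [12].

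Section II gives the model, Section III the results and proofs, and Section IV the examples. Section V concludes.

## II. MATHEMATICAL MODELING OF DISTRICT HEATING NETWORKS

### A. Graph representation

The network is a finite directed graph that contains both the supply side and the return side. No symmetry between them is assumed. Its edges consist of a set $\mathcal E_0$ of pipes and pumps and a set $\mathcal L$ of $n$ consumers. The edges in $\mathcal E_0$, taken without orientation, connect all vertices.

Each vertex has a pressure. An edge $j$ has a flow rate $q_j$ and a pressure drop $p_j$, which is the pressure at its tail minus that at its head. Flow is conserved at every vertex, so $q$ is a circulation.

### B. Hydraulic components

An edge $j\in\mathcal E_0$ satisfies
$$p_j=f_j(q_j). \tag{1}$$
Either $f_j$ is a continuous increasing bijection of $\mathbb R$, describing a pipe or a pump with a falling head curve, or $f_j$ is constant, describing an ideal pump. No cycle consists only of ideal pumps.

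A consumer $l$ has an actuator position $v_l\in[0,1]$ and a check valve:
$$q_l\ge0,\qquad p_l\le g_l(q_l,v_l),\quad\text{with equality if } q_l>0. \tag{2}$$
The function $g_l:[0,\infty)\times[0,1]\to\mathbb R$ is continuous, and strictly increasing and unbounded in $q_l$. Its derivative $\partial_v g_l$ is continuous, and negative for $q_l>0$.

A valve has, for example, $g_l=k(v)q^2$ with $k>0$ and $k'<0$. Here $v=0$ is the smallest opening rather than a perfect seal. A booster pump has $g_l=kq^2-\alpha(v)$ with $\alpha'>0$. When consumer flows are positive, the check valves play no role.

### C. Buildings and controllers

Let $x_l$ be the deviation of building $l$ from its comfort temperature. We assume
$$\dot x_l=b_l(x_l,q_l), \tag{3}$$
where $b_l$ is continuous and strictly increasing in $q_l$, and $b_l(x,q)+a_lx$ is nonincreasing in $x$ for some $a_l>0$.

The main example is $b_l=-a_lx+H_l(q)-d_l$. Here $1/a_l$ is the time constant, $d_l$ is the load, and $H_l$ is any continuous, strictly increasing heat exchanger characteristic. The heating model of [2] has linear $H_l$.

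Let $\operatorname{sat}$ be the projection onto $[0,1]$ and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. Each consumer uses
$$\dot z_l=x_l-\theta+k_l^A\operatorname{dz}(u_l),\qquad u_l=-k_l^Px_l-k_l^Iz_l,\qquad v_l=\operatorname{sat}(u_l), \tag{4}$$
with positive gains. The number $\theta$ is a common set-point offset, and $\theta=0$ gives the decentralized controller of [2]. We assume that every building needs heat:
$$b_l(\theta,0)<0\qquad\forall l\in\mathcal L. \tag{5}$$
The tuning rule is
$$k_l^I\le a_lk_l^P,\qquad k_l^Pk_l^A\le1\qquad\forall l\in\mathcal L. \tag{6}$$
Its first part says that the integral time $k_l^P/k_l^I$ is at least $1/a_l$.

The closed loop will have a continuous right-hand side, which need not be Lipschitz. The stability and convergence statements below apply to all of its solutions.

## III. MAIN RESULTS

### A. Hydraulic properties of arbitrary networks

We first collect the properties that replace (P1) and (P2). They follow from standard arguments for resistive networks. Define
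$$J(q,v)=\sum_{j\in\mathcal E_0}\int_0^{q_j}f_j(s)\,ds+\sum_{l\in\mathcal L}\int_0^{q_l}g_l(s,v_l)\,ds,$$
$$\Lambda_l(q,v)=-\int_0^q\partial_vg_l(s,v)\,ds.$$
The function $\Lambda_l$ is continuous and strictly increasing in $q$.

**Theorem 1.** *For each $v\in[0,1]^n$, the equations (1), (2) have a solution with a unique circulation $q(v)$, which is continuous in $v$. Moreover:*

*(i) If $(q_l(\bar v)-q_l(v))(\bar v_l-v_l)\le0$ for all $l\in\mathcal L$, then $q(\bar v)=q(v)$, and $\bar v_l=v_l$ whenever $q_l(v)>0$.*

*(ii) The function $W(v)=J(q(v),v)$ is continuously differentiable, with*
$$\frac{\partial W}{\partial v_l}=-\Lambda_l(q_l(v),v_l). \tag{7}$$

*Proof.* Minimize $J(\cdot,v)$ over the circulations with $q_l\ge0$ for $l\in\mathcal L$. The ideal pumps form a forest, so their flows are linear functions of the other flows. Every other term of $J$ is strictly convex and grows superlinearly, uniformly in $v$. Hence the minimizer exists, is unique, and is continuous in $v$. The constraints are linear, and the optimality conditions are exactly (1), (2), with the vertex pressures as multipliers.

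For (i), write $q=q(v)$ and $\bar q=q(\bar v)$. Adding the variational inequalities for the two minimizers gives
$$\sum_{j\in\mathcal E_0}(\bar q_j-q_j)\big(f_j(\bar q_j)-f_j(q_j)\big)+\sum_{l\in\mathcal L}(\bar q_l-q_l)\big(g_l(\bar q_l,\bar v_l)-g_l(q_l,v_l)\big)\le0 .$$
Under the hypothesis of (i), each term is nonnegative. It is positive if the two flows differ on that edge, unless the edge is an ideal pump. Thus $\bar q=q$. Since $\mathcal E_0$ connects the graph, all pressure drops also agree. When $q_l>0$, (2) then gives $\bar v_l=v_l$.

For (ii), minimality gives
$$J(\bar q,\bar v)-J(\bar q,v)\le W(\bar v)-W(v)\le J(q,\bar v)-J(q,v).$$
As $\bar v\to v$, both bounds equal $-\sum_l\Lambda_l(q_l,v_l)(\bar v_l-v_l)+o(|\bar v-v|)$. ∎

The useful feature of (7) is that each partial derivative of one global function is a monotone function of one consumer's own flow.

### B. Global stability

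**Theorem 2.** *Consider any network as in Section II, with $\theta$ constant, and assume (5) and (6). Then the closed loop (1)–(4) has a unique equilibrium, and it is globally asymptotically stable. It is also the only solution that is defined and bounded on all of $\mathbb R$.*

*In this equilibrium, $x_l=\theta$ if $0<v_l<1$, $x_l\le\theta$ if $v_l=1$, and $x_l\ge\theta$ if $v_l=0$. If some constant actuator setting holds all buildings at $\theta$, then $x_l=\theta$ for all $l$.*

*Remark 1.* The tuning uses no information about the network, and the load need not be deliverable. The theorem extends the stability result for the heating application of [2]. It does not contain the abstract theorem of [2], which also covers interconnections that do not come from a hydraulic network.

*Proof.* Replacing $x_l$ by $x_l-\theta$ and $z_l$ by $z_l+k_l^P\theta/k_l^I$, we may assume $\theta=0$. We drop the index $l$ in statements about a single consumer.

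*Step 1: Boundedness.* By Theorem 1, all consumer flows lie in a fixed interval $[0,q_{\max}]$. Hence $\operatorname{sign}(x)\dot x\le M-a|x|$ for a constant $M$. Also,
$$\dot z=-k^Ak^Iz+(1-k^Ak^P)x-k^Av .$$
So solutions that start in a bounded set exist for all $t\ge0$ and remain in a bounded set.

*Step 2: At most one equilibrium.* An equilibrium satisfies
$$b(x,q)=0,\qquad x=-k^A\operatorname{dz}(u). \tag{8}$$
Compare two equilibria. If $\bar q>q$ for some consumer, then (8) gives $\bar x>x$, hence $\bar u<u$ and $\bar v\le v$. The same holds with the two equilibria exchanged. Theorem 1(i) therefore shows that all flows agree. By (8), so do $x$ and $\operatorname{dz}(u)$.

If $\operatorname{dz}(u)\ne0$, this determines $u$. Otherwise $x=0$, so $q>0$ by (5), and Theorem 1(i) determines $u=v$. This proves uniqueness.

The stated signs follow from (8). If a setting $v$ holds all buildings at zero, then $x=0$, $u=v$ is the equilibrium.

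*Step 3: A storage function for each consumer.* We use the coordinates $u$ and $\zeta=-k^Iz$ from [2]. With $c=k^I/k^P$, we have $x=(\zeta-u)/k^P$ and
$$\dot\zeta=c\,\big[v-\zeta+(1-k^Pk^A)\operatorname{dz}(u)\big]. \tag{9}$$
Whenever $u\in[0,1]$,
$$\dot u=F(v,\zeta,q):=-k^P\big[b(x,q)+cx\big]_{x=(\zeta-v)/k^P}.$$
The function $F$ is strictly decreasing in $q$. Since $c\le a$, it is nondecreasing in $\zeta$.

Extend $F$ and $\Lambda$ continuously from $q\in[0,q_{\max}]$ to $q\in\mathbb R$, with slopes $-1$ and $+1$ in $q$ respectively. Then $F(v,\zeta,\cdot)$ has a unique zero $\hat q(v,\zeta)$. Set
$$\omega(v,\zeta)=\Lambda(\hat q(v,\zeta),v).$$
This function is continuous and nondecreasing in $\zeta$, and
$$\operatorname{sign}\big(\Lambda(q,v)-\omega(v,\zeta)\big)=-\operatorname{sign}F(v,\zeta,q). \tag{10}$$
With $[\,\cdot\,]_+$ denoting the positive part, define
$$D(v,\zeta)=\int_0^v[\omega(s,s)-\omega(s,\zeta)]_+\,ds+\int_v^1[\omega(s,\zeta)-\omega(s,s)]_+\,ds,$$
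$$S(v,\zeta)=D(v,\zeta)-\int_0^v\omega(s,s)\,ds .$$
Differentiation gives $\partial_vS=-\omega(v,\zeta)$.

The first integrand in $D$ vanishes for $s\le\zeta$, and the second vanishes for $s\ge\zeta$. This has three consequences.

- (a) $D(v,\cdot)$ is nonincreasing on $(-\infty,v]$ and nondecreasing on $[v,\infty)$.
- (b) $D(0,\zeta)=0$ for $\zeta\le0$, and $D(1,\zeta)=0$ for $\zeta\ge1$.
- (c) $D(v,\zeta)=o(|\zeta-v|)$ as $\zeta\to v$, since only values of $s$ between $v$ and $\zeta$ contribute and $\omega$ is continuous.

We claim that along any solution, as $h\downarrow0$,
$$S\big(v(t),\zeta(t+h)\big)-S\big(v(t),\zeta(t)\big)\le o(h). \tag{11}$$
If $\zeta(t)=v(t)$, this follows from (c). Suppose that $\zeta(t)<v(t)$. If $u(t)\ge0$, then (9) and $k^Pk^A\le1$ give $\dot\zeta(t)>0$, and (a) applies. If $u(t)<0$, then $v(t)=0$, and (b) applies. The case $\zeta(t)>v(t)$ is symmetric.

*Step 4: The Lyapunov function.* Define the continuous function
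$$V(v,\zeta)=-W(v)+\sum_{l\in\mathcal L}S_l(v_l,\zeta_l).$$
By (7), its partial derivative in $v_l$ is $\Lambda_l(q_l(v),v_l)-\omega_l(v_l,\zeta_l)$, which is continuous in $(v,\zeta)$.

Along a solution, $v_l=\operatorname{sat}(u_l)$ has a right derivative $\dot v_l^+$. Either $\dot v_l^+=0$, or $u_l\in[0,1]$ and $\dot v_l^+=F_l(v_l,\zeta_l,q_l)$. Split an increment of $V$ into a change of $\zeta$ followed by a change of $v$. By (11) and (10), the upper right Dini derivative satisfies
$$\mathrm D^+V\le\sum_{l\in\mathcal L}\big(\Lambda_l(q_l,v_l)-\omega_l(v_l,\zeta_l)\big)\dot v_l^+\le0. \tag{12}$$
The last inequality is strict if some $\dot v_l^+\ne0$. Thus $V$ is nonincreasing, and it is constant along a solution only if $v$ is constant.

*Step 5: Convergence.* First consider a solution that is bounded on $\mathbb R$ and has constant $V$. Then $v$ and $q$ are constant. Each $x_l$ solves a scalar equation that contracts at rate at least $a_l$, so boundedness in backward time makes $x_l$ constant.

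If $0<v_l<1$, then $u_l=v_l$ is constant. Otherwise
$$\dot u_l=-k_l^I\big(x_l+k_l^A(u_l-v_l)\big),$$
and the same argument makes $u_l$ constant. So the solution is an equilibrium.

Now take any forward solution. It is bounded, so $V$ converges along it. By the Arzelà–Ascoli theorem, every sequence of time shifts tending to $+\infty$ has a subsequence that converges locally uniformly to a solution bounded on $\mathbb R$ with constant $V$. Hence an equilibrium $\xi^*$ exists, and by Step 2 the forward solution converges to it.

For a solution bounded on $\mathbb R$, this argument also applies as $t\to-\infty$. Then $V$ has the same limit at both ends, so it is constant and the solution is $\xi^*$.

*Step 6: Lyapunov stability.* Suppose that solutions starting arbitrarily close to $\xi^*$ reach a fixed distance $\epsilon>0$ from it. Shift each so that it first does so at time zero, and pass to a locally uniformly convergent subsequence. If the shifts remain bounded, extend the limit backward by the constant $\xi^*$.

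In either case we obtain a bounded solution on $(-\infty,0]$ that is at distance $\epsilon$ from $\xi^*$ at time zero. By Step 1 it extends to a solution bounded on $\mathbb R$. This contradicts Step 5. ∎

### C. Necessity of the integral-time condition

**Theorem 3.** *Let $a,k^P,k^I,k^A>0$ with $k^I>ak^P$, and let $\theta=0$. There is a network as in Section II, with five consumers in parallel behind one pump and one pipe, that has the following properties. Every consumer uses these gains, has $b_l=-ax+H_l(q)-d_l$, and satisfies (5). The closed loop has a bounded solution that never saturates and does not converge.*

*Consequently, for common values of $a$ and of the gains with $k^Pk^A\le1$, the closed loop is globally asymptotically stable on all networks of Section II satisfying (5) if and only if $k^I\le ak^P$.*

*Remark 2.* The valve and heat exchanger curves below are smooth and strictly monotone, but artificial. The theorem identifies what monotonicity alone can guarantee. It does not say that a particular installation oscillates when (6) is violated.

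*Proof.* Put $c=k^I/k^P$ and $\varepsilon=c-a>0$, and index the consumers by $l\in\{0,\pm1,\pm2\}$.

*Step 1: A normal form.* Let $\delta>0$. Let $\varphi_l,\chi_l:\mathbb R\to\mathbb R$ be smooth, with derivatives between positive constants and $\chi_l(0)=0$. Consider
$$\dot e_l=-ae_l+y_l,\quad \dot w_l=y_l+\varepsilon e_l,\quad r_l=\chi_l(y_l),\quad w_l=\varphi_l(p-\delta r_l),\quad p=-\sum_l r_l. \tag{13}$$
Any bounded solution of (13) gives an unsaturated closed-loop solution, as follows. Choose $q^*$ and $p^*$ large and $\lambda>0$ small, and set
$$x_l=\lambda e_l/k^P,\qquad u_l=\tfrac12-\lambda w_l,\qquad q_l=q^*+r_l,\qquad p_l=p^*+p.$$
Use an ideal pump of head $p^*+5q^*$, a pipe with $f(q)=q$, and
$$g_l(q,v)=p^*+\delta(q-q^*)+\varphi_l^{-1}\!\Big(\frac{1/2-v}{\lambda}\Big),\qquad b_l(x,q)=-ax+\frac{\lambda}{k^P}\chi_l^{-1}(q-q^*).$$
These satisfy Section II and (5), and substitution verifies (1)–(4). So it suffices to find a bounded solution of (13) along which $p$ does not converge.

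*Step 2: A limiting system.* Setting $\delta=0$ gives
$$p+\sum_l\chi_l(y_l)=0,\qquad y_l=\varphi_l'(p)\dot p-\varepsilon e_l,\qquad \dot e_l=\varphi_l'(p)\dot p-ce_l. \tag{14}$$
For now we allow flat parts in $\varphi_l$ and $\chi_l$. Let $\tau=(\log2)/c$, and fix $\gamma>0$ with $7\gamma\varepsilon\le0.01$ and $90\gamma<\tau$. Put $I_1=[0.1,0.2]$, $I_2=[0.3,0.4]$ and $I_{-l}=-I_l$. Choose smooth nondecreasing functions as follows.

- $\varphi_0(p)=p$ and $\chi_0(y)=\gamma y$.
- For $l=1,2$, $\varphi_l$ equals $0$ to the left of $I_l$ and $1$ to its right.
- For $l=1,2$, $\chi_l(y)=0$ for $y\le\varepsilon/80$ and $\chi_l(y)=1$ for $y\ge\varepsilon/40$.
- $\varphi_{-l}(p)=-\varphi_l(-p)$ and $\chi_{-l}(y)=-\chi_l(-y)$.

The left side of the first equation in (14) has slope at least $\gamma$ in $\dot p$. So (14) is a smooth differential equation in $(p,e)$. It is symmetric under $(p,e_l)\mapsto(-p,-e_{-l})$, and its first equation reads
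$$\gamma\dot p=-p-B+\gamma\varepsilon e_0,\qquad B=\sum_{l\ne0}\chi_l(y_l)\in[-2,2]. \tag{15}$$
For $l\ne0$ and $p\notin I_l$, we have $y_l=-\varepsilon e_l$ and $\dot e_l=-ce_l$. The mechanism is that crossing $I_l$ leaves a temperature error behind. Because $\varepsilon>0$, this error can push the pressure further in the same direction.

Define the compact set
$$A=\big\{(p,e):\ \tfrac12\le p\le1,\ \ |p-e_0|\le4,\ \ \tfrac1{10}\le e_l\le2\ \text{ for } l\ne0\big\}.$$
We show that every solution starting in $A$ reaches the interior of $-A$.

*Step 3: Bounds and the waiting phase.* The variable $s_0=p-e_0$ satisfies $\dot s_0=c(p-s_0)$. While $|p|\le3$, we therefore have $|s_0|\le3+\exp(-ct)$ and $|\gamma\varepsilon e_0|\le0.01$. By (15), $p$ cannot reach $\pm3$, so these bounds hold for all $t\ge0$.

For $l\ne0$, put $s_l=\varphi_l(p)-\min\varphi_l-e_l$. Then
$$\dot s_l=c\,\big(\varphi_l(p)-\min\varphi_l-s_l\big),\qquad \varphi_l(p)-\min\varphi_l\in[0,1]. \tag{16}$$
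Define $t_1$ by $\max\{e_{-1}(0),e_{-2}(0)\}\exp(-ct_1)=1/40$. Then $1/80\le\exp(-ct_1)\le1/4$.

On $[0,t_1]$, as long as $p>0.4$, all $e_l$ with $l\ne0$ are positive. Hence $\chi_1=\chi_2=0$, while at least one of $\chi_{-1},\chi_{-2}$ equals $-1$. So $B\le-1$, and (15) gives $\dot p>0$ at $p=1/2$. It follows that $p\ge1/2$ on $[0,t_1]$, and that $s_l(t_1)=1-e_l(t_1)\in[1/2,1]$.

*Step 4: The transition.* By (16), $s_l\in[1/8,1]$ on $[t_1,t_1+2\tau]$. During this interval, whenever $p$ is to the left of $I_l$, we have
$$e_l=-s_l\in[-1,-1/8],$$
and $\chi_l$ takes its largest value. That value is $1$ for $l>0$ and $0$ for $l<0$.

Thus $B\ge0$ at $p=0.05$, and $B\ge1$ for $p\in[-0.6,-0.25]$. In both cases $\gamma\dot p\le-0.04$. In particular, the levels $0.05$ and $-0.25$ can only be crossed downward during this interval.

Now let $t\in[t_1+\tau,t_1+2\tau]$. There are two remaining ranges of $p$.

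- If $p(t)>0.05$, then $p$ has stayed to the right of $I_{-1}$ and $I_{-2}$ since time zero. So $0<e_{-1},e_{-2}\le1/80$, which gives $\chi_{-1}=\chi_{-2}=0$ and $B\ge0$.
- If $-0.25<p(t)\le0.05$, then $p$ has stayed to the right of $I_{-2}$. So $\chi_{-2}=0$ and $B\ge2-1=1$.

Hence $\gamma\dot p\le-0.04$ whenever $p\ge-0.6$ in this time interval. Since $p\le3$ and $90\gamma<\tau$, there is a time $t_*\in[t_1,t_1+2\tau]$ at which
$$p=-0.6,\qquad |p-e_0|\le3.25,\qquad e_l\in[-1,-1/8]\ \text{ for }l\ne0 .$$
These conditions define a compact subset of the interior of $-A$. Moreover $2\tau\le t_*\le T:=(\log320)/c$.

*Step 5: Removing the degeneracies.* For $l\ne0$, replace $\varphi_l(p)$ by $\varphi_l(p)+\nu p$ and $\chi_l(y)$ by $\chi_l(y)+\nu y$. By continuous dependence, uniformly over $A\times[0,T]$, the state at $t_*$ stays in a compact subset of the interior of $-A$ for small $\nu>0$. Fix such a $\nu$. The functions now meet the requirements of Step 1, and the symmetry is preserved.

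To restore $\delta>0$, put $\rho_l=r_l+p/5$, so that $\sum_l\rho_l=0$, and
$$R_l=\frac{\chi_l^{-1}(r_l)+\varepsilon e_l}{\varphi_l'(p-\delta r_l)} .$$
Differentiating $w_l=\varphi_l(p-\delta r_l)$ gives $\dot p-\delta\dot r_l=R_l$. So (13) is equivalent to
$$\dot p=\frac{\sum_jR_j}{5+\delta},\qquad \dot e_l=-ae_l+\chi_l^{-1}(r_l),\qquad \delta\dot\rho_l=\frac15\sum_jR_j-R_l .$$

At $\delta=0$, with $(p,e)$ frozen, $R_l$ is a function of $\rho_l$ alone whose slope is bounded below by a positive constant. The fast system is therefore the gradient flow of a strongly convex function on the subspace $\sum_l\rho_l=0$. It has a smooth equilibrium $\rho^0(p,e)$ that is globally exponentially stable, uniformly in $(p,e)$. At this equilibrium all $R_l$ agree, so the reduced system is (14).

Tikhonov's theorem [13, Ch. 11] now gives the following as $\delta\to0$, uniformly over initial states with $(p,e)\in A$ and $|\rho-\rho^0|\le1$. The solution remains bounded on $[0,T]$. Its slow part converges uniformly on $[0,T]$ to the solution of (14), and $\rho-\rho^0(p,e)\to0$ uniformly on $[2\tau,T]$.

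For small $\delta$, every such solution therefore reaches the set where $(p,e)\in-A$ and $|\rho-\rho^0|\le1$, after a time in $[2\tau,T]$. By symmetry the argument repeats indefinitely. The solution is bounded, and $p$ alternates forever between values at least $1/2$ and values at most $-1/2$.

The last statement of the theorem follows by combining this with Theorem 2. ∎

### D. Fair distribution under overload

Under overload, decentralized control leaves the whole deficit with the saturated consumers. Theorem 2 lets us redistribute it by adjusting $\theta$.

Fix $\theta_{\min}<0$. A coordinator receives $\max_lu_l$ and broadcasts $\theta$, according to
$$\sigma=\min\Big\{-\theta,\ \max\big\{\theta_{\min}-\theta,\ 1-\max_lu_l\big\}\Big\},\qquad \dot\theta=\frac\sigma\kappa,\qquad \dot\kappa=|\sigma|. \tag{17}$$

Let $X_l(q)$ be the zero of $b_l(\cdot,q)$. This is the steady temperature at flow $q$, and it is strictly increasing in $q$. The best achievable temperature of the coldest building, capped at the comfort level, is
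$$\theta^*=\max_{v\in[0,1]^n}\min\Big\{0,\ \min_lX_l(q_l(v))\Big\}.$$

**Theorem 4.** *Consider any network as in Section II, with gains satisfying (6). Assume that (5) holds at $\theta_{\min}$, and that no building is colder than $\theta_{\min}$ in the equilibrium for $\theta=\theta_{\min}$. Let $\theta(0)\in[\theta_{\min},0]$ and $\kappa(0)>0$, with $x(0)$ and $z(0)$ arbitrary.*

*Then $(x,z,\theta)$ is bounded under (1)–(4), (17). Each of its limit points is the equilibrium of Theorem 2 for some offset $\bar\theta$, and satisfies:*

*(i) $x_l\ge\bar\theta$ for all $l$, with equality whenever $v_l>0$;*

*(ii) either $\bar\theta=0$ or some actuator is fully open.*

*If the network also satisfies (P1) and (P2), then $\theta(t)\to\theta^*$, and $(x,z)$ converges to the corresponding equilibrium.*

*Remark 3.* The last statement covers the trees of [1] with positive consumer flows, and allows nonlinear heat exchangers. Without (P1) and (P2), we do not claim that $\bar\theta=\theta^*$. The gain $1/\kappa$ never increases, and no convergence rate is claimed.

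*Proof.* We have $\theta_{\min}-\theta\le\sigma\le-\theta$, so $\theta$ remains in $[\theta_{\min},0]$. Condition (5) holds throughout this interval. As in Step 1 of Theorem 2, $\xi=(x,z)$ is bounded.

Since $|\sigma|\le|\theta_{\min}|$, the variable $\kappa$ grows at most linearly, and $\int_0^\infty dt/\kappa=\infty$. Also $|\dot\theta|=\dot\kappa/\kappa$. Whether $\kappa$ converges or tends to infinity, it follows that $\theta(t+s)-\theta(t)\to0$ as $t\to\infty$, uniformly for bounded $s$.

Every limit of time shifts therefore has constant $\theta$, and its $\xi$-part is a solution bounded on $\mathbb R$. By Theorem 2, it is the equilibrium $\xi^\theta$. These equilibria are unique and uniformly bounded, so they depend continuously on $\theta$. Hence
$$\xi(t)-\xi^{\theta(t)}\to0,\qquad \sigma(t)-\sigma^0(\theta(t))\to0,$$
where the continuous function $\sigma^0(\theta)$ is the value of $\sigma$ at $\xi^\theta$.

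Suppose that a limit point $\bar\theta$ has $\sigma^0(\bar\theta)>0$. For large $t$, $\sigma$ is then bounded below by a positive constant whenever $\theta$ lies in a small closed interval around $\bar\theta$. Because $\int dt/\kappa=\infty$, $\theta$ leaves this interval through its upper end, and it cannot return. This contradicts the choice of $\bar\theta$. The case $\sigma^0(\bar\theta)<0$ is symmetric, so $\sigma^0(\bar\theta)=0$.

By (17) and the assumption at $\theta_{\min}$, the equilibrium for $\bar\theta$ has $\max_lu_l\le1$, with equality if $\bar\theta<0$. Since $x_l=\bar\theta-k_l^A\operatorname{dz}(u_l)$, this proves (i) and (ii). It also shows that $\bar\theta\le\theta^*$.

Now assume (P1) and (P2), and suppose that $\bar\theta<\theta^*$. Let $v$ be the setting in the limit equilibrium, and let $v'$ attain $\theta^*$. The set
$$K=\{l:\ v_l>0,\ v_l'\le v_l\}$$
is nonempty by (ii). By (i), $q_l(v')>q_l(v)$ for every $l\in K$.

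Let $v''$ be the componentwise maximum of $v$ and $v'$. It agrees with $v$ on $K$ and with $v'$ outside $K$. Passing from $v'$ to $v''$ does not decrease the total flow, and does not increase any flow outside $K$. Passing from $v$ to $v''$ does not increase any flow in $K$. Thus
$$\sum_{l\in K}q_l(v')\le\sum_{l\in K}q_l(v'')\le\sum_{l\in K}q_l(v),$$
which is a contradiction. So every limit point has $\bar\theta=\theta^*$. ∎

## IV. EXAMPLES

In this section, valve positions range over $[1/4,1]$, which is an affine rescaling of $[0,1]$.

### A. Networks outside the earlier theory

*Reverse-return layout.* Take a pump at location $0$, supply pipes along $0\to1\to2\to3$, and return pipes along $1\to2\to3\to0$. Let all pipes have unit linear resistance, and let the three valves have linear resistance $1/4$ at the operating point. For pump head $P$, the consumer flows solve
$$Zq=P\mathbf 1,\qquad Z=\begin{pmatrix}17/4&3&2\\3&17/4&3\\2&3&17/4\end{pmatrix}.$$
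They are a positive multiple of $(5,1,5)$. Since $Z$ is positive definite, $(Z^{-1})_{31}=1/(2\det Z)>0$. So opening valve 1 increases the flow to consumer 3, and (P2) fails.

*Saturating heat exchanger.* Take a unit pump, a common pipe $f(q)=q|q|$, and two valves $g=q^2/v^2$. Then $q_l=v_l/\sqrt{1+(v_1+v_2)^2}$. Let $H(q)=1-\exp(-10q)$.

Assumption 1 of [2] requires positive weights for which $\mu_1H(q_1)+\mu_2H(q_2)$ increases in both valve positions. At $v=(1,1/4)$, the derivative in $v_1$ is nonnegative only if
$$\frac{\mu_1}{\mu_2}\ge\frac5{21}\exp\!\Big(\frac{30}{\sqrt{41}}\Big)>1 .$$
By symmetry $\mu_2/\mu_1>1$ is also required, so no such weights exist.

Theorem 2 applies to both networks.

### B. Instability of fixed-gain coordination

The coordinator of [2], [3] replaces the integrator in (4) by
$$\dot z_l=x_l+\beta\sum_j\operatorname{dz}(u_j).$$
Take a pump of head $2$, a common pipe $f(q)=q|q|/4$, and three valves $g=q^2/v^2$. At $v^*=(1,\tfrac12,\tfrac12)$ the flows are $q^*=v^*$, and
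$$Y:=\partial q/\partial v=I-v^*\mathbf 1^\top/4 .$$
Let $b_l=-x+\eta_l(q-q_l^*)-1$, with
$$\eta=(4000,\ 800,\ 0.08),\qquad k^P=(0.01,\ 0.01,\ 1),\qquad\beta=1 .$$
The fair equilibrium is $x=-\mathbf 1$, $u=(2,\tfrac12,\tfrac12)$.

First let $k^I=k^P$. The equation for $u$ then decouples from $x$. Its Jacobian at the equilibrium is $-N$, where
$$N=\begin{pmatrix}0.01&-10&-10\\0.01&7&-1\\1&-0.01&0.07\end{pmatrix},$$
$$\det(sI+N)=s^3+7.08s^2+10.6507s+80.0128 .$$
Since $7.08\cdot10.6507<80.0128$, this polynomial has two roots in the open right half-plane and one negative root. The other three closed-loop eigenvalues are $-1$.

The equilibrium therefore remains hyperbolic and unstable for $k^I=k^P/(1+\alpha)$ with small $\alpha>0$. These gains satisfy Assumption 3 of [2], because $\beta\mathbf 1^\top k^P/2=0.51\le1$. The vector field is Lipschitz, and smooth near the equilibrium. By the stable manifold theorem, the initial states that converge to the equilibrium have measure zero.

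Conjecture 1 of [3] asserts global convergence to the fair equilibrium for $\dot x=-x+B\operatorname{sat}(u)+w$, with saturation limits $\pm1$, when $k^P>k^I$ and $B$ is an M-matrix with positive inverse. Writing $\mu=B^{-1}\mathbf 1$ and $m=B^{-1}w$, its remaining hypotheses hold if
$$\max_l\frac{m_l-1}{\mu_l}<\min_l\frac{m_l+1}{\mu_l}$$
and $|\operatorname{dz}(m_l)|/\mu_l$ has a unique maximizer.

Choose $B=\operatorname{diag}(\eta)Y$ and $w=-\mathbf 1-Bv^*$. This is an M-matrix with positive inverse, since $Y^{-1}=I+v^*\mathbf 1^\top/2$. We have $m=-\mu-v^*$. The left side of the inequality is less than $-1$, and the right side equals $-1$. The unique maximizer is $l=1$. The closed loop has the same equilibrium and Jacobian as above, so the conjecture is false.

## V. CONCLUSION

For static monotone hydraulics without reverse consumer flow, first-order buildings and constant loads, global stability of decentralized PI control does not depend on the network topology. The local rule (6) suffices with any number of pumps and with monotone nonlinear heat exchangers, and its integral-time condition is necessary for this guarantee. The properties proved in [1] are therefore not needed for stability. They remain useful for optimality, since they make the equal-deficit equilibrium max-min optimal.

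### A. Future Work

We have not determined whether the anti-windup condition in (6) is necessary, or whether quadratic pipe and valve laws permit shorter integral times. Fluid inertia, transport delays and higher-order building models lie outside the present analysis. For Theorem 4, a convergence rate and a coordinator with a fixed gain would be valuable.
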